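\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{Factorial Complexity and Optimal Functional Balancing for Causal Inference with Compositional Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the effect of a compositional or continuous treatment can be estimated when treatment assignment is not modeled. Existing guarantees for balancing weights restrict the complexity of the outcome function on the joint space of treatments and covariates. We show that, when the oracle weights are bounded above and below, only its complexity on complete factorial designs matters. For every bounded, convex and symmetric outcome model, this factorial complexity determines the minimax exponent for weighted treatment effects. A trimmed balancing estimator with a single nonnegative, outcome-free weight vector attains the exponent. Consequently, regularity in the treatment and in the covariates separately is enough. If the two families of sections have fat-shattering exponents $q_A$ and $q_X$, the rate is $n^{-1/\max(2,\,q_A+q_X)}$ up to logarithms, and the exponent is sharp. Nearly parametric rates follow for models that fail the uniform law of large numbers and that no weights can balance in the worst-case sense. If the oracle weights may be arbitrarily small, such a model can admit no uniformly consistent estimator. The main tool is a new entropy bound for product distributions.
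\end{abstract}

\section{Introduction}

A daily schedule, a diet and a budget each divide a fixed total among several uses. When such a composition is the treatment in an observational study, nearly every unit receives a different treatment. The assignment mechanism is then a conditional density on a simplex, which is hard to specify and hard to estimate. It is therefore important to know how much can be learned without a model for it.

Balancing methods avoid this model. They choose weights under which the sample reproduces the target mean of every function in a given class (Wong and Chan, 2018; Hirshberg and Wager, 2021). Versions for continuous treatments are due to Kallus and Santacatterina (2019), Ai et al.\ (2021) and Huling et al.\ (2024). For compositional treatments, Kim and Wang (2026) obtain $\sqrt n$-consistency with no smoothness condition on the oracle weights. They assume that the outcome function lies in a tensor product reproducing kernel Hilbert space (RKHS) with a finite entropy integral.

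Some restriction on the outcome function is unavoidable (Robins and Ritov, 1997), and lower bounds are available for H\"older classes (Robins et al., 2009). The general upper bounds use Donsker conditions or local Rademacher complexities (Hirshberg and Wager, 2021; Gu et al., 2026). These treat a treatment and a covariate as one point of a joint space. They do not use the fact that weighting aims at a \emph{product} of two marginal distributions.

Product structure is known to help in learning theory. For classes of sets, uniform estimation under product distributions is possible exactly when the VC dimension along lines parallel to the axes is finite (Livni and Mansour, 2019; Coregliano and Malliaris, 2024). Holzman et al.\ (2026), the closest earlier work, extend this to distributions dominated by the product of their marginals. With two factors and a bounded density ratio, their error bound has order $n^{-1/4}$ up to logarithms. They ask for a finer invariant that governs the rate.

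In this paper, we identify the invariant that governs the rate for causal effects. Cross finitely many treatments with finitely many covariate values, and ask what fraction of the resulting cells the outcome model can shatter. If this fraction times the margin is $O(N^{-\alpha})$ on all designs with $N$ cells, where $\alpha\le1/2$, then a trimmed balancing estimator has error $n^{-\alpha}$ up to logarithms. For every convex symmetric model, no estimator has a better worst-case exponent than the best such $\alpha$. The upper bound rests on an entropy inequality valid for all product distributions. Its proof reveals an unknown function on designs of equal size and of every dyadic shape.

Several devices are borrowed. Building a net on an empirical grid, and the use of permutation graphs as a test case, follow Holzman et al.\ (2026). Truncating the links of a chain goes back to Ossiander (1987). Our information arguments use the conditioning method of Raghavendra and Tan (2012) and the decoupling method of Russo and Zou (2016). The lower bound uses moment matching, as in Wu and Yang (2019) and Zeng et al.\ (2024).

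Section~\ref{s:prelim} sets up the problem, and Section~\ref{s:method} defines the complexity measure and the weights. Section~\ref{s:theory} states the main results, which Section~\ref{s:models} applies to specific outcome models. Proofs and auxiliary lemmas are in the appendices.

\section{Preliminaries}\label{s:prelim}

\subsection{Causal Framework and Target Estimands}

We observe independent copies of $(A,X,Y)$. The treatment $A$ lies in the simplex $\mathcal A\subset\mathbb R^L$, $L\ge2$. The covariate $X$ lies in a Borel set $\mathcal X\subseteq\mathbb R^p$ with at least two points. Let $P$ be the law of $Z=(A,X)$, let $Q=P_A\otimes P_X$, and put $m(z)=\E[Y\mid Z=z]$. Under consistency, positivity and no unmeasured confounding, $\E[Y(a)]=\int m(a,x)\,dP_X(x)$.

For a known measurable function $g$ with $|g|\le1$, the \emph{weighted effect} is
$$
\theta_g=Q(gm)=\iint g(a,x)\,m(a,x)\,dP_A(a)\,dP_X(x).
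$$
The function $g$ may select a subgroup, a range of allocations or a contrast. The choices $g(a,x)=a_l$ give the linear projection of Kim and Wang (2026),
$$
\bbeta^*=\boldsymbol\Sigma_A^{-1}(\theta_{a_1},\dots,\theta_{a_L})^\intercal,\qquad \boldsymbol\Sigma_A=\E[AA^\intercal].
$$
The difference $\beta_i^*-\beta_j^*$ summarizes a reallocation from component $j$ to component $i$.

An \emph{outcome model} is a class $\F$ of measurable functions from $\mathcal A\times\mathcal X$ to $[-1,1]$. We assume throughout that each member is a pointwise limit of a sequence from a fixed countable subclass $\F_0$. The model is \emph{symmetric} if $\F=-\F$.

\subsection{Oracle Weights and Worst-Case Imbalance}

The oracle weight is $w^*=dQ/dP$. The imbalance of a weight vector $w$ for a function $u$ is
$$
S(w,u)=\Bigl|\frac1n\sum_{i=1}^n w_i\,u(Z_i)-\frac1{n(n-1)}\sum_{i\ne j}u(A_i,X_j)\Bigr|.
$$
Functional balancing seeks weights that make $\sup_{f\in\F}S(w,gf)$ small. This supremum lets $f$ depend on the observed pairing of treatments with covariates, whereas $m$ is fixed in advance. Section~\ref{s:models} gives a model for which the supremum is at least one for all weights, although a nearly parametric rate is attainable.

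\section{Trimmed Functional Balancing Methodology}\label{s:method}

\subsection{Factorial Complexity}

A finite set $U$ is \emph{$\gamma$-shattered} by $\F$ if there are levels $(b_z)_{z\in U}$ such that, for every $\xi\in\{-1,1\}^U$, some $f\in\F$ has $\xi_z\{f(z)-b_z\}\ge\gamma$ for all $z\in U$. A \emph{grid}, or complete factorial design, is the product of a finite set of treatments (rows) and a finite set of covariate values (columns). Define
$$
V(\gamma,N)=\max\{|U|: U\text{ is $\gamma$-shattered and lies in a grid with at most $N$ cells}\}.
$$
The \emph{factorial complexity} and the \emph{factorial exponent} of $\F$ are
$$
\rho_N=\sup_{0<\gamma\le1}\frac{\gamma\,V(\gamma,N)}N,\qquad
\alpha^*(\F)=\sup\Bigl\{\alpha\in[0,\tfrac12]:\sup_N N^\alpha\rho_N<\infty\Bigr\}.
$$
A set of $k$ points in distinct rows and columns needs a grid with $k^2$ cells. Hence $\rho_N$ can be of order $N^{-1/2}$ even when $\F$ shatters arbitrarily large sets at a fixed margin.

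We also use the \emph{section dimensions}. Let $d_A(\gamma)$ be the supremum of the sizes of $\gamma$-shattered sets whose points share one covariate value. Define $d_X(\gamma)$ in the same way for points that share one treatment.

\subsection{Construction of the Weights}

Fix $\alpha\in(0,1/2]$ and a bound $C_w$ on the oracle weights, and put
$$
r=\frac1{1-\alpha}\in(1,2],\qquad\text{so that}\qquad r-1=\alpha r.
$$
Split the data into three groups of $n$ observations. Let $\hat Q$ be the product of the empirical law of the treatments in the first group and that of the covariates in the second. Index the third group by $1,\dots,n$.

For $0\le j\le J=\lfloor\alpha\log_2n\rfloor$, set
$$
\delta_j=2^{-j},\qquad \tau_j=n^{1-\alpha}\delta_j^{1/\alpha}.
$$
Choose greedily a maximal set $\mathcal N_j\subseteq\F_0$ whose members are more than $\delta_j$ apart in $L_r(\hat Q)$. Write $[u]_\tau$ for $u$ clipped to $[-\tau,\tau]$, and put $f_{-1}=0$. The \emph{trimmed model} is the finite class
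\begin{equation}\label{eq:trim}
\F^\circ=\Bigl\{\sum_{j=0}^J[f_j-f_{j-1}]_{\tau_j}:\ f_j\in\mathcal N_j,\ \|f_j-f_{j-1}\|_{L_r(\hat Q)}\le3\delta_j\text{ for all }j\Bigr\}.
\end{equation}
Clipping removes tall, narrow features. These contribute little to $\theta_g$, but there are enough of them to fit any observed sample.

Let $\mathcal G$ be the finite set of functions $g$ of interest. The weights and the estimator are
\begin{equation}\label{eq:est}
\hat w\in\operatorname*{argmin}_{w\in[0,C_w]^n}\ \max_{g\in\mathcal G,\ u\in\F^\circ}S(w,gu),\qquad
\hat\theta_g=\frac1n\sum_{i=1}^n\hat w_i\,g(Z_i)\,Y_i .
\end{equation}
With $\mathcal G=\{a_1,\dots,a_L\}$, the estimator of $\bbeta^*$ is $\hat\bbeta=(\sum_iA_iA_i^\intercal)^{-1}\sum_i\hat w_iA_iY_i$. Problem \eqref{eq:est} is a linear program, but it may have exponentially many constraints. We make no claim of computational efficiency.

\section{Theoretical Properties}\label{s:theory}

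\subsection{Assumptions}

Fix $C_w>1$ and $\sigma>0$.

\begin{assumption}[Two-Sided Overlap]\label{a:w}
The laws $P$ and $Q$ are equivalent, and $C_w^{-1}\le w^*\le C_w$.
\end{assumption}

\begin{assumption}[Outcome Conditions]\label{a:y}
We have $m\in\F$ and $g(Z)^2\operatorname{Var}(Y\mid Z)\le\sigma^2$.
\end{assumption}

\begin{assumption}[Factorial Condition]\label{a:f}
For some $B\ge1$ and $\alpha\in(0,1/2]$, we have $\rho_N\le BN^{-\alpha}$ for all $N$.
\end{assumption}

Assumption~\ref{a:w} requires no smoothness of $w^*$ and leaves both marginals unrestricted. It adds a lower bound to the weight condition of Kim and Wang (2026). Theorem~\ref{t:small} shows that this bound cannot be dropped. Assumption~\ref{a:y} restricts the noise only where the effect is evaluated, so outcomes may be uninformative where $g=0$. If $w^*$ were known, these two assumptions would give the rate $n^{-1/2}$ for every $\F$.

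The minimax risk for weighted effects is
$$
R_n(\F)=\sup_{|g|\le1}\ \inf_{\tilde\theta}\ \sup\ \E|\tilde\theta-\theta_g|.
$$
The infimum is over all estimators based on $n$ observations. The inner supremum is over all laws satisfying Assumptions~\ref{a:w} and~\ref{a:y}.

\subsection{Theoretical Results}

We begin with the entropy bound that controls the size of the trimmed model.

\begin{theorem}[Entropy under Product Distributions]\label{t:entropy}
Suppose Assumption~\ref{a:f} holds. Let $\hat Q$ be the product of any two empirical distributions of $n\ge3$ points each, and let $n^{-\alpha}\le\delta\le1$. If the members of $\mathcal N\subseteq\F$ are more than $\delta$ apart in $L_r(\hat Q)$, then
$$
\log|\mathcal N|\le C(\log n)^{c}\,\delta^{-1/\alpha}.
$$
Here $c$ depends only on $\alpha$, and $C$ only on $\alpha$ and $B$.
\end{theorem}

This is a product analogue of the entropy bounds of Alon et al.\ (1997) and Mendelson and Vershynin (2003). Those bounds involve all shattered sets. Theorem~\ref{t:entropy} discounts a shattered set according to how sparsely it fills a grid.

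\begin{theorem}[Convergence Rate of the Trimmed Estimator]\label{t:upper}
Suppose Assumptions~\ref{a:w}--\ref{a:f} hold for each $g\in\mathcal G$. For $n\ge3$, the estimator \eqref{eq:est} satisfies
$$
\max_{g\in\mathcal G}\E|\hat\theta_g-\theta_g|\le C\,n^{-\alpha}(\log n)^{c},
$$
where $c$ depends only on $\alpha$, and $C$ only on $\alpha,B,C_w,\sigma$ and $|\mathcal G|$. If $\mathcal G=\{a_1,\dots,a_L\}$ and $\boldsymbol\Sigma_A$ is nonsingular, then $\|\hat\bbeta-\bbeta^*\|_2=O_p\{n^{-\alpha}(\log n)^c\}$.
\end{theorem}

Neither result requires convexity. For convex symmetric models, every large shattered subset of a grid is also an obstruction to estimation.

\begin{theorem}[Lower Bound]\label{t:lower}
For each $\epsilon\in(0,1)$ there are $c_0,v_0>0$, depending only on $\epsilon$ and $C_w$, with the following property. Let $\F$ be convex and symmetric. Suppose a grid with $N$ cells, at least two rows and at least two columns contains a $\gamma$-shattered set of size $v\ge v_0$. Then
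$$
R_n(\F)\ge c_0\,\frac{\gamma v}{N}\qquad\text{for all }n\le c_0N^{1-\epsilon}.
$$
If the shattering functions vanish on the rest of the grid, the bound holds already for $g\equiv1$ and $\mathcal N(0,\sigma^2)$ errors.
\end{theorem}

Together, these bounds give the main result.

\begin{theorem}[Minimax Exponent of Every Convex Symmetric Model]\label{t:main}
Let $\F\ne\{0\}$ be a nonempty, convex and symmetric outcome model. Then
$$
\sup\Bigl\{\alpha\ge0:\ \sup_n n^\alpha R_n(\F)<\infty\Bigr\}=\alpha^*(\F),
$$
and trimmed balancing attains every positive exponent below $\alpha^*(\F)$. Moreover, $R_n(\F)\to0$ if and only if $d_A(\gamma)$ and $d_X(\gamma)$ are finite for every $\gamma>0$.
\end{theorem}

In particular, $R_n(\F)\le n^{-1/2+o(1)}$ if and only if $\rho_N\le N^{-1/2+o(1)}$.

\begin{remark}\label{r:beta}
Theorem~\ref{t:main} determines the exponent, not the subpolynomial factors. It concerns the hardest $g$, and the least favorable laws in the proof have finitely supported marginals. A particular effect can be easier. For example, if $\F$ consists of all bounded functions of $a$ alone, least squares estimates $\bbeta^*$ at the parametric rate.

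The last sentence of Theorem~\ref{t:lower} does give lower bounds for $\bbeta^*$ itself. Since $\mathbf 1^\intercal A=1$, we have $\theta_1=\E[A]^\intercal\bbeta^*$. An estimator of $\bbeta^*$ thus yields one of $\theta_1$ with additional error $O(n^{-1/2})$, as long as $\boldsymbol\Sigma_A^{-1}$ stays bounded.
\end{remark}

\section{Application to Outcome Models}\label{s:models}

The unit ball of an RKHS with kernel bounded by one cannot $\gamma$-shatter more than $\gamma^{-2}$ points. It therefore satisfies Assumption~\ref{a:f} with $\alpha=1/2$. The following corollary requires no joint structure.

\begin{corollary}[Separate Regularity]\label{c:sep}
If $d_A(\gamma)\le C\gamma^{-q_A}$ and $d_X(\gamma)\le C\gamma^{-q_X}$ for $0<\gamma\le1$, then Assumption~\ref{a:f} holds with $\alpha=1/\max(2,q_A+q_X)$.
\end{corollary}

The exponent is sharp, even for $\bbeta^*$. Take $\mathcal X=[0,1]^p$ and the functions whose sections lie in H\"older unit balls of orders $s_A$ and $s_X$. Then $q_A=(L-1)/s_A$ and $q_X=p/s_X$. Sums of disjoint product bumps shatter an entire regular grid with $N\asymp\gamma^{-q_A-q_X}$ cells at a margin of order $\gamma$. When $q_A+q_X>2$, Theorem~\ref{t:lower} and Remark~\ref{r:beta} exclude every larger exponent.

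For a model beyond the reach of joint entropy conditions, suppose that
\begin{equation}\label{eq:bv}
f(\cdot,x)=\phi_x(b_x^\intercal\,\cdot)\ \text{ for every }x,\qquad
f(a,\cdot)=\psi_a(c_a^\intercal\,\cdot)\ \text{ for every }a,
\end{equation}
where each link maps $\mathbb R$ to $[-1,1]$ and has total variation at most $4$. This allows all monotone and single-peaked links. The first condition lets each person respond to a personal score of the allocation through a personal curve.

Here $q_A=q_X=1$. To see this, note that linear scores induce at most $(Cd^2)^k$ weak orderings of $d$ points in $\mathbb R^k$. Each link is a difference of two bounded monotone functions, which we round to multiples of $\gamma/2$, using $K\le C/\gamma$ levels. Shattering $d$ points then forces $2^d\le(Cd^2)^k\binom{d+K}{K}^2$, so $d=O(1/\gamma)$. Hence every outcome model of the form \eqref{eq:bv} allows the rate $n^{-1/2}$ up to logarithms, for any fixed $L$ and $p$.

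Untrimmed balancing gives no guarantee for such models. Let $L=2$ and $\mathcal X=[0,1]$, and identify $a$ with $a_1$. For a permutation $\pi$ of $\{1,\dots,M\}$, put
$$
E_\pi=\bigcup_{i=1}^M\Bigl(\frac{i-1}M,\frac iM\Bigr]\times\Bigl(\frac{\pi(i)-1}M,\frac{\pi(i)}M\Bigr].
$$
The functions $1-\mathbf 1_{E_\pi}$ satisfy \eqref{eq:bv}. With continuous marginals, almost surely one of them vanishes at every $Z_i$ and equals one at every $(A_i,X_j)$ with $i\ne j$. Its imbalance is one for all weights, even in a randomized experiment. The same sets show why small oracle weights must be excluded.

\begin{theorem}[Failure under One-Sided Overlap]\label{t:small}
Let $L=2$, $\mathcal X=[0,1]$ and $C_w>1$. There is a countable model $\F$ of the form \eqref{eq:bv} with the following property. Consider the laws with uniform marginals, a joint density, $w^*\le C_w$, binary outcomes and $m\in\F$. For every $n$, every estimator of $\beta_1^*-\beta_2^*$ has worst-case expected error at least $(1-C_w^{-1})/2$ over these laws.
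\end{theorem}

\appendix

\section{Proofs of Main Results}

We write $\ell=\log n$, $I(\cdot\,;\cdot)$ for mutual information in nats, and $C,c$ for constants that may change from line to line. A \emph{$\gamma$-cover} is a cover of radius $\gamma$ in the supremum norm. We use the following bound of Alon et al.\ (1997). If a class of functions from an $N$-point set to $[-1,1]$ has no $(\gamma/4)$-shattered set of more than $d$ points, where $0<\gamma\le1$, then it has a $\gamma$-cover of log-size at most
\begin{equation}\label{eq:cover}
C(d+1)\log^2(2N/\gamma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:entropy}]
Let $F$ be uniform on $\mathcal N$, and fix $1\le H\le n^2$. Consider the $O(\ell)$ scales $\gamma=2^jH^{-\alpha}\le1$, $j\ge0$. At scale $\gamma$, put $N=\lceil(\gamma H)^r\rceil\le2(\gamma H)^r$.

By Assumption~\ref{a:f} and \eqref{eq:cover}, the hypothesis of Lemma~\ref{l:cols} holds with $\Lambda_0=C\ell^2/\gamma$. The lemma gives a random function $F_\gamma$ such that
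\begin{align*}
I(F;F_\gamma)&\le C\ell^3N^{1-\alpha}/\gamma\le C\ell^3H,\\
\E\,\hat Q(|F-F_\gamma|>C\ell^2\gamma)&\le C\ell^4N^{-\alpha}/\gamma\le C\ell^4\gamma^{-r}H^{-\alpha r}.
\end{align*}
Generate the $F_\gamma$ independently given $F$. Let $F'$ be a conditionally independent copy of $F$ given all of them. Then
$$
I(F;F')\le\sum_\gamma I(F;F_\gamma)\le C\ell^4H.
$$
The pairs $(F,F_\gamma)$ and $(F',F_\gamma)$ have the same law. By the triangle inequality, the tail bound above also holds for $F-F'$, with doubled constants. Summing over the scales gives
$$
\E\,\hat Q|F-F'|^r\le C_1\ell^9H^{-\alpha r},\qquad C_1\ge1.
$$
Take $H=(2C_1\ell^9)^{1/(\alpha r)}\delta^{-1/\alpha}$. This is at most $n^2$ once $n$ exceeds a constant, and for smaller $n$ the theorem is trivial. The last bound becomes $\delta^r/2$. Separation then forces $F'=F$ with probability at least $1/2$. Fano's inequality gives $\log|\mathcal N|\le2I(F;F')+2\log2\le C\ell^4H$.
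\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\emph{Step 1: from $\hat Q$ to $Q$.} A set of $d$ points in one row or one column is itself a grid. Assumption~\ref{a:f} therefore gives $d_A(\gamma),d_X(\gamma)\le(B/\gamma)^{1/\alpha}$. Apply Lemma~\ref{l:transfer} to $\F_0\cup\{m\}$ and integrate its tail bound. For all $f,f'$ in this class,
$$
Q|f-f'|^r\le64\,\hat Q|f-f'|^r+\Xi,\qquad \Xi=32\int_0^1\gamma^{r-1}\Delta(\gamma)\,d\gamma .
$$
Use $\Delta\le1$ for $\gamma<n^{-\alpha}$, and $\E\Delta(\gamma)\le C\ell^2\gamma^{-1/\alpha}/n$ otherwise. Since $r\le1/\alpha$, this yields $\E\,\Xi\le C\ell^3n^{-\alpha r}$. Put $M=1+n^{\alpha r}\Xi$, so that $\E M\le C\ell^3$. We now condition on the first two groups.

\emph{Step 2: approximation.} The choice of $\tau_j$ gives
\begin{equation}\label{eq:tau}
\delta_j^r\tau_j^{1-r}=n^{-\alpha},\qquad \delta_j^{-1/\alpha}=n^{1-\alpha}/\tau_j .
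\end{equation}
Every link $u=f_j-f_{j-1}$ in \eqref{eq:trim} has $Q|u|^r\le CM\delta_j^r$, because $\delta_j\ge n^{-\alpha}$. Hence
\begin{equation}\label{eq:link}
Q\bigl|u-[u]_{\tau_j}\bigr|\le\tau_j^{1-r}Q|u|^r\le CMn^{-\alpha},\qquad
Q\,[u]_{\tau_j}^2\le\tau_j^{2-r}Q|u|^r\le CMn^{-\alpha}\tau_j .
\end{equation}
Choose $f_j\in\mathcal N_j$ within $\delta_j$ of $m$ in $L_r(\hat Q)$. This chain defines an element $m^\circ\in\F^\circ$. Step 1 gives $Q|m-f_J|\le CMn^{-\alpha}$, and so
$$
Q|m-m^\circ|\le CM\ell n^{-\alpha}.
$$

\emph{Step 3: balance.} The maximal form of Bernstein's inequality bounds the expected maximum of $K$ absolute centered sample means by
$$
C\Bigl\{\sqrt{v\log(2K)/n}+b\log(2K)/n\Bigr\}
$$
when the summands are bounded by $b$ and have variance at most $v$.

Apply it to the functions $w^*g[u]_{\tau_j}$, where $g\in\mathcal G$ and $u$ is a link at level $j$. Their means under $P$ are $Q(g[u]_{\tau_j})$. By \eqref{eq:link}, we may take $b=C\tau_j$ and $v=CMn^{-\alpha}\tau_j$. By Theorem~\ref{t:entropy} and \eqref{eq:tau}, $\log(2K)\le C\ell^cn^{1-\alpha}/\tau_j$. The expected maximum is thus at most $CM\ell^cn^{-\alpha}$.

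The double sum in $S$ is an average, over orderings of the sample, of means over the $\lfloor n/2\rfloor$ points $(A_{2i-1},X_{2i})$. These points are independent with law $Q$. By Jensen's inequality, its deviation from $Q(g[u]_{\tau_j})$ obeys the same bound. The oracle weights are feasible in \eqref{eq:est}. Summing over levels, we obtain
$$
\E\max_{g\in\mathcal G,\ u\in\F^\circ}S(\hat w,gu)\le CM\ell^cn^{-\alpha}.
$$

\emph{Step 4: the estimation error.} With $\varepsilon_i=Y_i-m(Z_i)$,
\begin{equation}\label{eq:decomp}
|\hat\theta_g-\theta_g|\le\Bigl|\frac1n\sum_i\hat w_ig(Z_i)\varepsilon_i\Bigr|+S(\hat w,gm^\circ)+\frac{C_w}n\sum_i|m-m^\circ|(Z_i)+Q|m-m^\circ|.
\end{equation}
The weights do not depend on the outcomes, so the first term has mean at most $C_w\sigma/\sqrt n$. The function $m^\circ$ does not depend on the third group, and $P\le C_wQ$. The third term therefore has mean at most $C_w^2Q|m-m^\circ|$. Steps 2 and 3 and the bound on $\E M$ prove the first claim. The second follows because $n^{-1}\sum_iA_iA_i^\intercal=\boldsymbol\Sigma_A+O_p(n^{-1/2})$.
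\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let the grid have $s$ rows and $t$ columns, and let $U$ be the shattered set, with shattering functions $f_\xi$. On $U$, the function $(f_\xi-f_{-\xi})/2\in\F$ has signs $\xi$ and modulus at least $\gamma$. By the separating hyperplane theorem, the convex hull of these restrictions contains $[-\gamma,\gamma]^U$. For each $\xi$, fix a convex combination $m_\xi$ of these functions that equals $\gamma\xi$ on $U$.

\emph{Step 1: two priors.} Put $\kappa=\sqrt{C_w}$ and $K=\lceil1/\epsilon\rceil\ge2$. Choose distinct $u_0,\dots,u_K\in[1,\kappa]$. Lagrange interpolation gives numbers $b_k$ with $\sum_kb_kh(u_k)=h(0)$ for all polynomials $h$ of degree at most $K$. Let $D=\sum_k|b_k|$, and let $(\lambda,\xi)$ equal $(u_k,\operatorname{sign}b_k)$ with probability $|b_k|/D$. Then
\begin{equation}\label{eq:moment}
\E[\xi\,h(\lambda)]=h(0)/D\qquad\text{whenever }\deg h\le K.
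\end{equation}
Draw independent copies $(\lambda_z,\xi_z)$ for $z\in U$, and set $\lambda_z=1$ on the other cells. Let $P$ be proportional to $\lambda$. With dots denoting sums,
$$
w^*(i,j)=\frac{\lambda_{i\cdot}\lambda_{\cdot j}}{\lambda_{ij}\lambda_{\cdot\cdot}}\in[\kappa^{-2},\kappa^2].
$$
Thus Assumption~\ref{a:w} holds. Under the two priors, set $m=m_\xi$ and $m=-m_\xi$, respectively. Take $g=\mathbf 1_U$. The errors are centered Gaussian, with variance $\sigma^2$ on $U$ and a large variance elsewhere. If the shattering functions vanish on the rest of the grid, take $g\equiv1$ and variance $\sigma^2$ everywhere instead.

\emph{Step 2: the targets are separated.} We have $\theta_g=\pm\gamma T/\lambda_{\cdot\cdot}^2$, where $T=\sum_{(i,j)\in U}\xi_{ij}\lambda_{i\cdot}\lambda_{\cdot j}$. Given the other cells, $\lambda_{i\cdot}\lambda_{\cdot j}$ is a quadratic in $\lambda_{ij}$. Its constant term is at least $(s-1)(t-1)\ge N/4$. By \eqref{eq:moment}, $\E T\ge vN/(4D)$.

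Resampling one cell changes $T$ by at most $4\kappa^2N$. The Efron--Stein inequality gives $\operatorname{Var}T\le16\kappa^4N^2v$. If $v_0$ is large, then under the respective priors, with probability at least $0.9$,
$$
\pm\theta_g\ge\theta_0:=\frac{\gamma v}{8D\kappa^2N}.
$$

\emph{Step 3: the data laws are close.} Put $\mu=20n/N$, and observe cell $z$ a Poisson$(\mu\lambda_z)$ number of times. The data from different cells of $U$ are independent under either prior. On the event that a given cell of $U$ has $k\ge1$ observations, its two laws differ by
$$
c_k\bigl\{\mathcal N(\gamma,\sigma^2)^{\otimes k}-\mathcal N(-\gamma,\sigma^2)^{\otimes k}\bigr\},\qquad
c_k=\E\bigl[\xi e^{-\mu\lambda}(\mu\lambda)^k/k!\bigr].
$$
They agree for $k=0$. Expand the exponential. By \eqref{eq:moment}, all terms of degree at most $K$ in $\lambda$ vanish, so
$$
\sum_{k\ge1}|c_k|\le\sum_{j>K}\frac{(2\mu\kappa)^j}{j!}\le e\,(40\kappa c_0N^{-\epsilon})^{K+1}\le\frac{0.1}N
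$$
for small $c_0$. The two laws of the data on $U$ are therefore within $0.1$ in total variation.

Off $U$, the counts do not depend on the prior variables. Choose the error variance there so large that replacing the means by zero changes each law by at most $0.05$. In the vanishing case the means are already zero. The two laws of all the data are then within $0.2$.

\emph{Step 4: testing.} By Chebyshev's inequality, there are at least $n$ observations with probability at least $0.9$. In random order, they form an independent sample. Apply an estimator with worst-case risk $R$ to the first $n$, and use its sign to guess the prior. Each error probability is at most $0.2+R/\theta_0$, and their sum is at least $0.8$. Hence $R\ge\theta_0/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Theorem~\ref{t:upper} shows that every positive exponent below $\alpha^*(\F)$ is attained. Conversely, suppose $R_n(\F)\le Cn^{-\alpha}$ with $\alpha>0$. Concentrating $P$ at a point where some member of $\F$ is nonzero gives a bounded normal mean problem. Thus $\alpha\le1/2$.

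Take a $\gamma$-shattered set of size $v$ in a grid with at most $N$ cells. Add a row and a column if needed, to obtain a grid as in Theorem~\ref{t:lower} with $N'\le4N$ cells. Put $n=\lfloor c_0(N')^{1-\epsilon}\rfloor$. If $v\ge v_0$ and $n\ge1$, then
$$
\gamma v\le CN'n^{-\alpha}\le CN^{1-\alpha(1-\epsilon)}.
$$
Otherwise $\gamma v$ is bounded by a constant. Hence $\alpha^*(\F)\ge\alpha(1-\epsilon)$ for every $\epsilon\in(0,1)$, which proves the formula.

Now suppose a section dimension is infinite at scale $\gamma$. Then there are arbitrarily large grids, with two rows or two columns, in which half of the cells form a $\gamma$-shattered set. Theorem~\ref{t:lower} gives $R_n(\F)\ge c_0\gamma/2$ for all $n$.

Finally, suppose both dimensions are finite at every scale. Fix $\gamma$, and use only $k$ observations from each of the first two groups. Replace $\F^\circ$ by a maximal subset of $\F_0$ whose members are more than $\gamma$ apart in the supremum norm on the resulting grid. Its size is bounded in terms of $k$ and $\gamma$. By Lemma~\ref{l:transfer}, its member $m^\circ$ nearest to $m$ satisfies $\E Q|m-m^\circ|\le4\gamma+2\E\Delta(\gamma)$. The first two terms of \eqref{eq:decomp} have mean $O(n^{-1/2})$ for fixed $k$ and $\gamma$, uniformly in $g$ and in the law. Let $n\to\infty$, then $k\to\infty$, and then $\gamma\to0$.
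\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sep}]
A $\gamma$-shattered subset of a grid with $s$ rows and $t$ columns has at most $\min\{s\,d_X(\gamma),t\,d_A(\gamma)\}$ points. With $q=\max(2,q_A+q_X)$, it follows that $V(\gamma,N)\le C\sqrt N\gamma^{-q/2}$. Since also $V(\gamma,N)\le N$,
$$
V(\gamma,N)\le N^{1-2/q}\bigl(C\sqrt N\gamma^{-q/2}\bigr)^{2/q}=C^{2/q}N^{1-1/q}/\gamma .
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Put $\eta=1-C_w^{-1}$. Let $\F$ consist of $\eta a_1$ and all functions $a_1\mathbf 1_{E_\pi}$. Let $P_\pi$ have density $1-\eta+\eta M\mathbf 1_{E_\pi}$. Its marginals are uniform, and $w^*\le C_w$. The contrast $\beta_1^*-\beta_2^*$ equals $\eta$ if $m=\eta a_1$, and $1/M$ if $m=a_1\mathbf 1_{E_\pi}$.

Draw $\pi$ uniformly. To generate observation $i$, draw independent uniform indices $U_i,U_i'$ and a Bernoulli$(\eta)$ variable $B_i$. Take row interval $U_i$. Take column interval $\pi(U_i)$ if $B_i=1$, and $\pi(U_i')$ otherwise. Place $Z_i$ uniformly in this square.

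With probability at least $1-2n^2/M$, all $2n$ indices are distinct. Given this event, $(Z_1,\dots,Z_n)$ is independent of $(B_1,\dots,B_n)$. The outcome $Y_i$ is Bernoulli$(\eta A_{i1})$ under the first choice of $m$, and Bernoulli$(B_iA_{i1})$ under the second. After averaging over the $B_i$, the two conditional data laws coincide. Every estimator therefore has worst-case error at least $(\eta-1/M)(1-2n^2/M)/2$ for large $M$. Let $M\to\infty$.
\end{proof}

\section{Auxiliary Lemmas}

In the first two lemmas, $F$ is a random matrix with finitely many possible values, and $F_i$ is its $i$th row. Rows and columns may be selected with repetition.

\begin{lemma}[Describing a Row]\label{l:rows}
Let $F$ have $n$ rows. Suppose that on any $s$ rows, its possible values have a $\gamma$-cover of log-size at most $\Lambda$. Then there are finitely valued variables $W,D_1,\dots,D_n$ such that
$$
I(F;W)\le3\Lambda,\qquad \frac1n\sum_{i=1}^nI(F;D_i\mid W)\le\frac{3\Lambda}s,\qquad
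\|D_i-F_i\|_\infty\le(2\lceil\log_2s\rceil+1)\gamma .
$$
If $s=1$, then $W$ is constant.
\end{lemma}

\begin{proof}
Fix a row $i$ and any law on the possible values of $F$. Let $R(\delta)$ be the least value of $I(F;D)$ over finitely valued $D$ with $\|D-F_i\|_\infty\le\delta$. The minimum is attained, since outputs that cover the same values of $F_i$ can be merged. We have $R(\gamma)\le\Lambda$. Some integer $0\le j\le\lceil\log_2s\rceil$ satisfies
\begin{equation}\label{eq:scale}
R((2j+1)\gamma)\le2R((2j+3)\gamma)+\Lambda/s.
\end{equation}
Indeed, each failure at least halves $R$. If every earlier value of $j$ fails, the left side is at most $\Lambda/s$ for the last value. Call a minimizer at radius $(2j+1)\gamma$ the \emph{description} of row $i$ under this law.

Fix rows $i_1,\dots,i_s$. Successively generate $W_k$ as the description of row $i_k$ under the law of $F$ given $W_{<k}$. Let $\tilde F$ be a function of $F$ that selects a cover element within $\gamma$ of $F$ on these $s$ rows.

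Condition on $W_{<k}$, and let $j$ be the index used at step $k$. Draw $D$ from the law of $W_k$ given $\tilde F$, conditionally independently of $F$. Then $D$ is within $(2j+2)\gamma$ of the corresponding row of $\tilde F$, and hence within $(2j+3)\gamma$ of $F_{i_k}$. Also $I(F;D)=I(\tilde F;D)=I(\tilde F;W_k)$. Thus $R((2j+3)\gamma)\le I(\tilde F;W_k)$.

By \eqref{eq:scale} and the chain rule,
$$
\sum_{k=1}^sI(F;W_k\mid W_{<k})\le2I(\tilde F;W_1,\dots,W_s)+\Lambda\le3\Lambda .
$$
Now draw $i_1,\dots,i_s$ uniformly, independently of each other and of $F$. For some $k$, the $k$th term has mean at most $3\Lambda/s$. Set $W=(i_{<k},W_{<k})$, and let $D_i$ be the description of row $i$ given $W$.
\end{proof}

\begin{lemma}[Halving the Columns]\label{l:cols}
Let $F$ be $n\times n$ with $n\ge3$, and let $N\ge1$ be an integer. Suppose that on any $s$ rows and $t$ columns with $st\le\max(2N,n)$, its possible values have a $\gamma$-cover of log-size at most $\Lambda_0(st)^{1-\alpha}$. Put $\bar\gamma=(2\lceil\log_2N\rceil+1)\gamma$. Then there is a random matrix $F'$ with
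$$
I(F;F')\le C\ell\,\Lambda_0N^{1-\alpha}
$$
for which the expected fraction of entries with $|F-F'|>C\ell\bar\gamma$ is at most $C\ell^2\Lambda_0N^{-\alpha}$.
\end{lemma}

\begin{proof}
Put $\nu=\Lambda_0N^{-\alpha}$, $k_*=\lceil\log_2n\rceil$ and $\eta=1/k_*$. Define $p_0=3\nu$ and $p_k=(1+\eta)(p_{k-1}+12\nu/\eta)$. We prove the following claim by induction on $k$.

\emph{Claim.} For every law on the possible values of $F$ and every list $T$ of $t\le\min(2^k,n)$ columns, there is a finitely valued $W$ with $I(F;W)\le6(k+1)N\nu$ and the following property. If $F'$ is a conditionally independent copy of $F$ given $W$, the expected fraction of entries in the columns $T$ with $|F-F'|>(4k+2)\bar\gamma$ is at most $p_k$.

Since $p_{k_*}\le e(3+12k_*^2)\nu$, the claim at $k=k_*$ proves the lemma.

Apply Lemma~\ref{l:rows} to the columns $T$ with $s=\lceil N/t\rceil$ and $\Lambda=\Lambda_0(st)^{1-\alpha}$. Generate its variables from the restriction of $F$ to $T$, and call them $W^{(1)}$ and $D_i$. We always have $st\ge N$. Either $st\le2N$, or $s=1$ and $W^{(1)}$ is constant. Writing $I_i=I(F;D_i\mid W^{(1)})$, we obtain
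\begin{equation}\label{eq:rows}
I(F;W^{(1)})\le6N\nu,\qquad \frac1n\sum_iI_i\le3t\nu,\qquad |D_i-F_i|\le\bar\gamma\ \text{ on }T.
\end{equation}

\emph{The case $k=0$.} Here $t=1$, and we take $W=W^{(1)}$. The event $|D_i-F_i|\le\bar\gamma$ has probability one. By data processing for relative entropy, it has probability at least $e^{-I_i}\ge1-I_i$ when $F$ is replaced by a copy $F'$ that is independent of $(F,D_i)$ given $W$. Hence $|F_i-F_i'|>2\bar\gamma$ on $T$ with probability at most $I_i$. Average over $i$ and use \eqref{eq:rows}.

\emph{The inductive step.} Let $T'$ consist of $t'=\lceil t/2\rceil$ independent uniform draws from the positions in $T$, independent of $(F,W^{(1)})$. Apply the claim at level $k-1$ to $T'$ and the conditional law of $F$ given $W^{(1)}$. This gives a variable $W^{(2)}$. By the chain rule, $W=(W^{(1)},T',W^{(2)})$ satisfies the required information bound.

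Draw $F'$ given $W$. Then generate $D_i$ from $(F,W^{(1)})$ and $D_i'$ from $(F',W^{(1)})$ by the same rule, with fresh independent randomness. The two input pairs have the same law. Therefore
$$
I(T';D_i,D_i'\mid W^{(1)})\le I(F,F';D_i,D_i'\mid W^{(1)})\le2I_i .
$$
Let $x_i$ and $x_i'$ be the fractions of $T$ and of $T'$ on which $|D_i-D_i'|>4k\bar\gamma$. If $T'$ were independent of $(W^{(1)},D_i,D_i')$, then $t'x_i'$ would be conditionally binomial with parameters $t'$ and $x_i$. In that case
$$
\E\exp\bigl[t'\{(1-e^{-\eta})x_i-\eta x_i'\}\bigr]\le1 .
$$
The Donsker--Varadhan inequality thus gives, under the actual law,
$$
t'\,\E\bigl[(1-e^{-\eta})x_i-\eta x_i'\bigr]\le2I_i .
$$

Wherever $|D_i-D_i'|>4k\bar\gamma$, we have $|F_i-F_i'|>(4k-2)\bar\gamma$. The inductive hypothesis gives $n^{-1}\sum_i\E x_i'\le p_{k-1}$. Using $\eta/(1-e^{-\eta})\le1+\eta$, $t\le2t'$ and \eqref{eq:rows}, we find
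$$
\frac1n\sum_i\E x_i\le(1+\eta)(p_{k-1}+12\nu/\eta)=p_k .
$$
Every entry in the columns $T$ with $|F_i-F_i'|>(4k+2)\bar\gamma$ is counted by $x_i$. This proves the claim.
\end{proof}

\begin{lemma}[Comparison with the Empirical Product]\label{l:transfer}
Let $\hat Q=\hat P_A\otimes\hat P_X$ be formed from independent samples of size $n$ from $P_A$ and $P_X$. For $0<\gamma\le1$, put
$$
\Delta(\gamma)=\sup_u\{Q(u>4\gamma)-4\hat Q(u>\gamma)\},
$$
where $u=|f-f'|$ and $f,f'$ range over a countable subclass of $\F$. Then $0\le\Delta(\gamma)\le1$ and
$$
\E\Delta(\gamma)\le\frac Cn\{1+d_A(\gamma/16)+d_X(\gamma/16)\}\log^2(2n/\gamma).
$$
\end{lemma}

\begin{proof}
Nonnegativity follows by taking $f=f'$. Fix one argument of the functions $u$. Let $\mu$ be the law of the other argument, and let $\mu_n,\mu_n'$ be two independent empirical versions of it. By Jensen's inequality,
$$
\E\sup_u\{\mu(u>2\gamma)-2\mu_n(u>\gamma)\}\le\E\sup_u\{\mu_n'(u>2\gamma)-2\mu_n(u>\gamma)\}.
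$$
Pair the two samples and condition on the unordered pairs. By \eqref{eq:cover}, the functions $u$ have a $(\gamma/2)$-cover on these points of size $K$, where $\log K\le C(d+1)\log^2(2n/\gamma)$ and $d$ is the relevant section dimension at scale $\gamma/16$. If $\tilde u$ covers $u$, the indicator $b=\mathbf 1\{\tilde u>3\gamma/2\}$ lies between $\mathbf 1\{u>2\gamma\}$ and $\mathbf 1\{u>\gamma\}$.

The members of each pair are in uniformly random order, and $(e^{1/4}+e^{-1/2})/2<1$. Hence $\E\exp\{n(\mu_n'b-2\mu_nb)/4\}\le1$ for each $b$. The expected supremum is therefore at most $4\log K/n$.

Finally, with $Q'=\hat P_A\otimes P_X$,
$$
Q(u>4\gamma)-4\hat Q(u>\gamma)=\{Q(u>4\gamma)-2Q'(u>2\gamma)\}+2\{Q'(u>2\gamma)-2\hat Q(u>\gamma)\}.
$$
We may assume $\gamma<1/2$, since otherwise $\Delta(\gamma)=0$. Apply the preceding bound to the first difference for each fixed covariate value, at scale $2\gamma$. Apply it to the second for each sampled treatment. Integrating completes the proof.
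\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ai} Ai, C., Linton, O., Motegi, K., and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics}, 12, 779--816.
\bibitem{abch} Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 44, 615--631.
\bibitem{cm} Coregliano, L. N. and Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.
\bibitem{gu} Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem{hw} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.
\bibitem{hms} Holzman, R., Moran, S., and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.
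\bibitem{hgc} Huling, J. D., Greifer, N., and Chen, G. (2024). Independence weights for causal inference with continuous treatments. \emph{Journal of the American Statistical Association}, 119, 1657--1670.
\bibitem{ks} Kallus, N. and Santacatterina, M. (2019). Kernel optimal orthogonality weighting: A balancing approach to estimating effects of continuous treatments. arXiv:1910.11972.
\bibitem{kw} Kim, S. and Wang, J. (2026). Kernel-based functional balancing for causal inference with compositional treatments. arXiv:2606.17308.
\bibitem{lm} Livni, R. and Mansour, Y. (2019). Graph-based discriminators: Sample complexity and expressiveness. \emph{Advances in Neural Information Processing Systems}, 32.
\bibitem{mv} Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152, 37--55.
\bibitem{os} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15, 897--919.
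\bibitem{rt} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA}.
\bibitem{rr} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.
\bibitem{rtlv} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\bibitem{rz} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.
\bibitem{wc} Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. \emph{Biometrika}, 105, 199--213.
\bibitem{wy} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 857--883.
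\bibitem{zeng} Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{thebibliography}

\end{document}
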